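# Cheating with a Few Bits: The Shortest Codes That Give Bandits Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a stochastic bandit learner must be told about its instance to escape logarithmic regret. The "cheating code" of Jun and Zhang spells out the best of $K$ arms in $\log_2K$ bits, and the classical routes to bounded regret reveal a real number such as the best mean. We ask how short a cheating code can be. When the arm means are drawn independently, we show that (i) $2\log_2\ln(1/\delta)+O(1)$ bits give bounded regret with probability $1-\delta$, whatever the number of arms; (ii) this is optimal up to an additive constant unless naming the best arm is shorter; and (iii) if the learner may keep exploring a few arms, the optimal success probability with $m$ messages tends, as $K$ grows, to the value of the $m$-choice secretary problem. As an application, one extra arm makes the average coefficient of $\ln n$ independent of $K$ and of the gaps. Finally, we show that independence is essential: without it, each bit can only halve this coefficient in the worst case.

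## 1 Introduction

In a structured bandit, the mean rewards of $K$ arms form an unknown vector $f$ in a known class $\mathcal F$. In round $t$ the learner pulls an arm $a_t$ and sees a noisy reward with mean $f(a_t)$. It aims to minimize the regret
$$\mathbb E_f\mathrm{Reg}_n=n\max_af(a)-\mathbb E_f\sum_{t=1}^nf(a_t).$$

Without structure, an algorithm that performs well on every instance must pull every arm $\Omega(\ln n)$ times [14]. Side information can remove this cost. Bounded regret is possible if the learner knows the best mean, or a level that separates it from the other means [5, 15]. Jun and Zhang [11], following Amin et al. [3], put side information inside the arm set. Their *cheating code* appends $\lceil\log_2K\rceil$ arms whose means are the binary digits of the best arm's index.

However, these hints may be much longer than necessary. A learner can find the best arm by sampling. The $\ln n$ term is the cost of ruling out a better one, and a hint only has to make that check cheap. This leads to our question: *how many bits about the instance are needed for bounded regret?*

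We answer it for independent arm means. Our hints tell the learner how to recognize the best arm once it has been found. Section 3 describes them, together with an algorithm that uses them, STOW (STick to One Witness). Section 4 shows that $m$ messages give bounded regret except with probability $3e^{-\sqrt{2m}/e}$, for any $K$. By comparison, sending one of $m$ separating levels fails with probability $\Omega(1/m)$. Section 5 shows that the exponent $\sqrt m$ is optimal. It also determines the exact limit when a few arms may be explored forever, and what is lost without independence. Section 6 lists what remains open. Related work and all proofs are in the appendix.

## 2 Problem definition and preliminaries

The arms are $[K]=\{1,\dots,K\}$ with $K\ge2$. Each $f\in\mathcal F\subseteq\mathbb R^K$ has a unique best arm $a^*(f)$, with mean $\mu^*(f)$ and gaps $\Delta_a(f)=\mu^*(f)-f(a)$. The noise is independent and standard Gaussian. We write $T_a(n)$ for the number of pulls of arm $a$ in $n$ rounds. Algorithms may randomize and do not know the horizon.

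**Competing hypotheses.** As in [11], the competing class of $f$ is
$$\mathcal C(f)=\{g\in\mathcal F:\ g(a^*(f))=\mu^*(f),\ a^*(g)\ne a^*(f)\}.$$
For finite $\mathcal F$, the optimal coefficient of $\ln n$ among algorithms with subpolynomial regret on all of $\mathcal F$ is [1, 9]
$$c(f)=\min\Big\{\sum_a\gamma_a\Delta_a(f):\ \gamma\ge0,\ \sum_a\gamma_a\tfrac{(f(a)-g(a))^2}{2}\ge1\ \ \forall g\in\mathcal C(f)\Big\}.\tag{1}$$

**Codes.** The instance is drawn from a known prior $\nu$. A *scheme with $m$ messages* consists of a measurable code $h:\mathcal F\to[m]$ and $m$ algorithms. On instance $f$, the learner runs algorithm number $h(f)$. The code has length $\log_2m$ bits. We write $c_h(f)$ for the value of (1) when only competitors with $h(g)=h(f)$ are kept.

A scheme is *bounded* at $f$ if $\sup_n\mathbb E_f\mathrm{Reg}_n<\infty$. It is *$r$-focused* at $f$ if $\mathbb E_f\mathrm{Reg}_n=O(\ln n)$ and, almost surely, at most $r$ arms are pulled infinitely often. A scheme that is bounded at $f$ is $1$-focused there.

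Let $\delta_{\rm bd}(m,\nu)$ be the infimum, over schemes with $m$ messages, of the prior probability of not being bounded. Define $\delta_r(m,\nu)$ likewise for being $r$-focused. Nothing is required on the instances where a scheme fails. One further message, meaning "run UCB", gives $O(\ln n)$ regret on all of them.

**Priors.** We call $\nu$ a *product prior* if $f(1),\dots,f(K)$ are independent and each marginal is finitely supported or atomless. The marginals may differ. An *i.i.d. prior* is a product prior with a common atomless marginal.

**Example: the cube.** Fix numbers $\alpha_1>\dots>\alpha_K$ and distinct numbers $\beta_1,\dots,\beta_K$ below $\alpha_K$. For $A\subseteq[K]$, let $f_A(a)=\alpha_a$ if $a\in A$ and $f_A(a)=\beta_a$ otherwise. The best arm of $f_A$ is $\min A$ when $A\neq\emptyset$. Including each arm in $A$ independently with probability $q$ gives a product prior, the *cube of density $q$*.

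**The secretary constants.** Let $u_0\equiv1$ and define
$$u_k(t)=\min\Big\{1,\int_0^tu_{k-1}(x)\,dx\Big\},\qquad\lambda_k=\min\{t:u_k(t)=1\},\qquad s_m=\sum_{k=1}^me^{-\lambda_k}.$$
The first values are $\lambda_1=1$, $\lambda_2=3/2$ and $\lambda_3=47/24$. The number $s_m$ is the limiting probability of hiring the best candidate in the secretary problem with $m$ choices [8, 17].

## 3 STick to One Witness (STOW)

Each of our messages names a *table* of levels $v_{a,i}\in[-\infty,\infty]$, indexed by arms $a\in[K]$ and slots $i\in[j]$. A *witness* for a vector $x$ is a tuple $(b_1,\dots,b_j)$ of distinct arms with $x(b_i)>v_{b_i,i}$ for all $i$. The table *fits* $f$ if $f$ has a witness, every witness for $f$ contains $a^*(f)$, and $f(a)\ne v_{a,i}$ for all $a$ and $i$.

Given a list of tables, the code sends the index of the first one that fits. Once the learner has verified a witness, it can ignore all other arms.

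> **Algorithm 1: STOW.** Input: a table. Pull each arm once, then repeat the following phase. Here $t$ is the number of pulls so far, $\hat f$ is the vector of empirical means, and $\varepsilon_a=\sqrt{6\ln t/T_a(t)}$.
>
> 1. **(Search)** If $\hat f$ has no witness, pull every arm once and end the phase.
> 2. Keep the current tuple $W$ if it is a witness for $\hat f$. Otherwise let $W$ be any witness for $\hat f$.
> 3. **(Exploit)** If $W$ is a witness for $\hat f-\varepsilon$, and some $a\in W$ has $\hat f(a)-\varepsilon_a>\hat f(b)+\varepsilon_b$ for all other $b\in W$, pull $a$.
> 4. **(Verify)** Otherwise pull each arm of $W$ once.

**Depths.** To choose the levels, we put all arms on a common scale. Let $\zeta_1,\dots,\zeta_K$ be uniform on $(0,1)$, independent of each other and of $f$. The *depth* of arm $a$ is
$$d_a=-\ln G(f(a),\zeta_a),\qquad\text{where }G(x,z)=\nu(\mu^*<x)+z\,\nu(\mu^*=x).$$
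Given $\zeta$, the depth is nonincreasing in $f(a)$. So for each $\lambda>0$ there is a level $v_a(\lambda)$ such that, almost surely, $f(a)\ne v_a(\lambda)$ and
$$d_a<\lambda\iff f(a)>v_a(\lambda).$$
For a finitely supported marginal, we place the level off the support. The variables $\zeta$, like the random groups below, are fixed when the code is designed.

**Why not send a level alone?** A common level must fall between the two largest means. Under an i.i.d. prior, none of $m$ fixed levels does so with probability $\Omega(1/m)$ (Appendix B). Our codes use lower levels that several arms exceed.

**The group code.** Set $\lambda=\sqrt{2m}/e$, $y=\sqrt{e/(2m)}$ and $p=1-e^{-y}$. Form groups $S_1,\dots,S_m$ by putting each arm in each group independently with probability $p$. Table $j$ has one slot, with level $v_a(\lambda)$ for $a\in S_j$ and $+\infty$ elsewhere. Its message is: "exactly one arm of this group exceeds its level, and that arm is the best overall."

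**The ladder code.** Table $j\in[m]$ has $j$ slots, with $v_{a,i}=v_a(\lambda_{m+1-i})$. These are the thresholds of the optimal secretary rule. If the arms were shown to that rule from worst to best, message $j$ would say that its $j$th choice is the best arm.

## 4 Analysis

**Theorem 1.** *For every $K$, every product prior $\nu$ and every $m\ge1$:*

*(i) $\delta_{\rm bd}(m,\nu)\le3\exp(-\sqrt{2m}/e)$.*

*(ii) If $r\ge m$, then $\delta_r(m,\nu)\le1-s_m\le2e^{-m/e}$.*

*(iii) If $1\le r\le m$, then $\delta_r(m,\nu)\le3\exp(-c_0\sqrt{mr})$ for a numerical constant $c_0>0$.*

The proof is in Appendix C. We show that STOW is $j$-focused whenever a table with $j$ slots fits, and bounded when $j=1$. We then embed the depths in a Poisson process, which removes the dependence on $K$ and on the marginals.

**Example: seven bits.** Take $m=127$ and reserve one more message for UCB. Under any product prior, these seven bits give bounded regret on more than 99% of instances and logarithmic regret on the rest.

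The hint can also be delivered through an arm, as in [11]. If the extra arms have means in $[0,\Lambda]$, the binary code uses $\lceil\log_2K\rceil$ of them and guarantees $c(f)\le2\lceil\log_2K\rceil/\Lambda^2$. On average, both logarithms can be removed.

**Corollary 2.** *Let $\nu$ be a product prior with finite support $\mathcal F\subseteq[1/2,1]^K$, and let $0<\Lambda<1/2$. One can append a single arm with means in $(0,\Lambda]$ so that the enlarged class has $\mathbb E_\nu c(f)\le C/\Lambda^2$, where $C$ is a numerical constant.*

## 5 Lower bound: No shorter code exists

**Theorem 3.** *Let $\nu$ be any i.i.d. prior.*

*(i) If $m<K$, then*
$$\delta_{\rm bd}(m,\nu)\ge\delta_1(m,\nu)\ge\frac12\exp\Big(-\pi\sqrt{\frac m3\cdot\frac{K+m}{K-m}}\Big).$$

*(ii) If $r<K$, then $\delta_r(m,\nu)\ge1-s_m-\frac rK\big(1+\ln^2\frac Kr\big)$.*

*(iii) If $K\ge225\,rm^2$, then $\delta_r(m,\nu)\ge\exp(-m/e-10\sqrt m)$.*

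*Each bound also holds for a cube of suitable density, and hence for a finite class.*

The proof is in Appendix D. For (i), we show that on the cube every successful message acts as a group that must isolate the best arm. For (ii) and (iii), we raise arms one at a time and show that a message can rarely succeed twice along the way. Together with Theorem 1, this gives the answer to our question.

**Corollary 4.** *Under any i.i.d. prior and for $0<\delta\le1/4$, the shortest code that gives bounded regret with probability at least $1-\delta$ has*
$$\min\{\log_2K,\ 2\log_2\ln(1/\delta)\}+O(1)\quad\text{bits},$$
*where the $O(1)$ is bounded by a numerical constant. For fixed $m$ and $m\le r=o(K)$, we have $\delta_r(m,\nu)\to1-s_m$ as $K\to\infty$.*

Our last result compares independent and dependent means in terms of the coefficient (1). Call a finite class in $[0,1]^K$ *separated* if any two different means of the same arm are at least $1/2$ apart.

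**Theorem 5.** *Let $K\ge\max\{e^m,450m^2\}$, and consider $\min_h\mathbb E_\nu c_h(f)$ over codes with $m$ messages. Its supremum over all priors on separated classes lies between $K/(4m)$ and $8K/m$. Its supremum over product priors on separated classes is $K\exp(-m/e\pm O(\sqrt m))$.*

Thus $b$ bits reduce the worst coefficient by a factor of order $2^b$ in general, and by roughly $\exp(2^b/e)$ under independence.

## 6 Discussion

**What is not tight.** For bounded regret and large $K$, we locate the constant in front of $\sqrt m$ only between $\sqrt2/e$ and $\pi/\sqrt3$. As $\delta\to0$, this leaves fewer than four bits undetermined. The exponent $\sqrt{mr}$ in Theorem 1(iii) has the right order at $r=1$ and $r=m$. We do not know whether it does in between.

**What a short code does not provide.** The learner must still find a witness. Our additive constant therefore depends on $K$ and on the instance, and it need not have a finite prior average. We also assume that the hint is correct and the prior is known. The code length for specific dependent priors, such as Gaussian priors in linear bandits, is open.

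# Appendix

## A Related work

**Bounded regret.** Earlier work fixes the side information or the class and asks whether regret is bounded [5, 11, 15, 16]. The absence of competing pairs, which drives bounded regret in [11], is the same as self-identifiability of every instance in the sense of [20]. We instead choose the side information and minimize its length, which to our knowledge has not been done. With one slot, STOW is a variant of the known policies for a separating level [5, 15].

**Information and regret.** Shufaro et al. [19] relate Bayesian regret of order $\sqrt n$ to mutual information. Bacchiocchi et al. [6] study a limited number of best-action queries. These works do not consider the shortest message that removes the $\ln n$ term.

**Borrowed ideas.** Finding a threshold between the largest values of a sample goes back at least to [4]. Isolating an element by random groups comes from superimposed codes and conflict resolution [12, 13]. Our use of Harris's inequality follows lower bounds for group testing [2, 18]. The constants $s_m$ and their thresholds are due to Gilbert and Mosteller [8] and Matsui and Ano [17]. That the Poisson limit is the worst case for stopping on independent variables appears in [17], and in a related form in [7]. The connection of these constants to side information in bandits is ours.

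## B Details of the arguments

**A level alone.** Under an i.i.d. prior, the depths are independent exponentials with mean $K$. The two smallest have joint density at least $1/(2e)$ on $\{0<s<t<1\}$. Any $m$ levels cut $(0,1)$ into at most $m+1$ intervals. By convexity, both depths fall in the same interval with probability at least $1/(4e(m+1))$.

**The last-point game.** The points of a unit-rate Poisson process on $(0,\lambda)$ are revealed in decreasing order. A player may mark up to $m$ points as they appear, and wins if the smallest point is marked. The following fact is known [8, 17]. We include a short proof in the form we need.

**Lemma 6.** *No strategy wins with probability above $s_m$. If $\lambda\ge\lambda_m$, this value is attained by marking a point $t$, when $k$ marks remain, exactly if $t<\lambda_k$. Moreover $s_m\ge1-2e^{-m/e}$.*

*Proof.* By induction $u_k\le u_{k-1}$, so $\lambda_k$ is nondecreasing in $k$. Let $U_k(t)=u_k(t)$ for $t\le\lambda_k$ and $U_k(t)=e^{t-\lambda_k}$ afterwards. Put $V_k(t)=e^{-t}\sum_{i\le k}U_i(t)$. Since $(e^{-t}U_i)'=e^{-t}(u_{i-1}-u_i)$, the sum telescopes:
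$$V_k'=e^{-t}(1-u_k)=(e^{-t}+V_{k-1}-V_k)^+,\qquad V_k(0)=0.$$

A point at $t$ is the smallest with conditional probability $e^{-t}$. The winning probability is therefore the expected sum of $e^{-t}$ over marked points. Add $V_k(t)$ to the running sum, where $t$ is the current position and $k$ is the number of marks left. By the display, the result is a supermartingale as $t$ decreases, and a martingale under the stated rule. So the value of the game is $V_m(\lambda)$, which is nondecreasing in $\lambda$ and equals $s_m$ for $\lambda\ge\lambda_m$.

For the last claim, take $\lambda=m/e$ and mark the first $m$ points. This wins if the number $N$ of points is between $1$ and $m$. Now use
$$\mathbb P(N=0)=e^{-\lambda},\qquad\mathbb P(N\ge e\lambda)\le e^{-e\lambda}\,\mathbb Ee^N=e^{-\lambda}.\tag{2}$$
∎

## C Upper bound proof

### C.1 The execution of STOW

**Lemma 7.** *Suppose a table with $j$ slots fits $f$. Let $4\eta>0$ be the minimum of the positive gaps and the distances $|f(a)-v_{a,i}|$. Let $K_v$ be the number of arms that occur in some witness for $f$, and let $\Delta_{\max}$ be the largest gap. Then*
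$$\mathbb E_f\mathrm{Reg}_n\le\Delta_{\max}\Big(\frac{6(j-1)K_v\ln n}{\eta^2}+\frac{4K^2}{\eta^2}+5K\Big),$$
*and almost surely at most $j$ arms are pulled infinitely often.*

*Proof.* Initialization costs at most $K\Delta_{\max}$. Call arm $a$ *off* in a phase if $|\hat f(a)-f(a)|\ge\eta$ at the start of the phase. We bound the regret of three kinds of phases, which together cover all phases.

*Phases that pull an off arm.* Each such phase uses up one pair (arm, sample size) whose estimate is off. Their expected number is at most $K\sum_{s\ge1}2e^{-s\eta^2/2}\le4K/\eta^2$, and each costs at most $K\Delta_{\max}$. Every Search phase is of this kind, because a witness for $f$ is a witness for $\hat f$ when no arm is off.

*Verify phases with no off arm in $W$.* Here $W$ is a witness for $f$, so it contains $a^*(f)$ and the phase costs at most $(j-1)\Delta_{\max}$. If all arms of $W$ had $\varepsilon_a\le\eta$, the Exploit condition would hold. So the phase pulls an arm of $W$ with $T_a<6\ln n/\eta^2$. There are at most $6K_v\ln n/\eta^2$ such phases.

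*Exploit phases.* If $|\hat f(a)-f(a)|\le\varepsilon_a$ for all $a$, then $W$ is a witness for $f$ and its best arm is pulled. That arm is $a^*(f)$. A union bound over arms and sample sizes shows that this condition fails at time $t$ with probability at most $2K/t^2$. These phases cost at most $4K\Delta_{\max}$ in total.

For the last claim, $\hat f(a)$ converges almost surely to $f(a)$ if $a$ is pulled infinitely often, and is eventually constant otherwise. No mean equals one of its levels, so the set of witnesses for $\hat f$ is eventually constant. It cannot be eventually empty: Search would then pull all arms infinitely often and reveal a witness. Hence $W$ is eventually constant, and only its arms are pulled. ∎

### C.2 A Poisson coupling

**Lemma 8.** *Under a product prior, the depths can be coupled with a unit-rate Poisson process $\Pi$ on $(0,\infty)$ so that the finite depths are distinct points of $\Pi$ and $d_{a^*(f)}=\min\Pi$.*

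*Proof.* If $x<x'$, then $G(x,z)\le G(x',z')$ for all $z,z'$. So the best arm has the smallest depth. The variable $\zeta_{a^*(f)}$ is uniform and independent of $f$. Hence $G(\mu^*(f),\zeta_{a^*(f)})$ is uniform, by the randomized probability integral transform.

By independence, $\prod_a\mathbb P(d_a>t)=e^{-t}$. The functions $H_a(t)=-\ln\mathbb P(d_a>t)$ are nonnegative and nondecreasing, and they sum to $t$. They are therefore continuous and vanish at $0$. So $d_a$ can be realized as the first point of a Poisson process with mean function $H_a$, independently over $a$, with $d_a=\infty$ if that process is empty. Let $\Pi$ be the union of these processes. ∎

### C.3 Proof of Theorem 1

We bound the probability that no table fits, averaged over $\zeta$ and the random groups. Some fixed choice does at least as well, and Lemma 7 then applies. Write $N=|\Pi\cap(0,\lambda)|$. If $N\ge1$, the best arm exceeds its level $v_a(\lambda)$, and at most $N-1$ other arms exceed theirs.

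**Part (i).** Condition on the depths and on $\Pi$, with $N\ge1$. Each table of the group code fits with probability at least $p(1-p)^N=pe^{-yN}$, independently of the others. So the failure probability is at most $e^{-\lambda}+\mathbb E\exp(-mpe^{-yN})$.

Since $y-y^2/2\le p\le y$, we have $mpy/e\le1/2$ and $2mp/e\ge\lambda\sqrt e-1/2$. The tangent bound $e^{-z}\ge(2-z)/e$ now gives
$$\mathbb E\exp(-mpe^{-yN})\le e^{-2mp/e}\,\mathbb Ee^{N/2}\le\exp\big(\tfrac12-\lambda\sqrt e+\lambda(\sqrt e-1)\big)=\sqrt e\,e^{-\lambda}.$$
The claim follows from $1+\sqrt e<3$.

**Part (ii).** Let $\theta_i=\lambda_{m+1-i}$, which is nonincreasing in $i$. For a locally finite set $X\subset(0,\infty)$, let $J(X)$ be the largest $j\le m$ such that $X$ has distinct points $x_1,\dots,x_j$ with $x_i<\theta_i$. Such points can be sorted in decreasing order. By induction, the $i$th mark of the rule in Lemma 6 is then at least $x_i$. Thus $J(X)$ is the number of marks that rule makes on $X$.

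Put $k=J(X\setminus\{\min X\})$. The rule marks $\min X$ exactly when
$$k<m\quad\text{and}\quad\min X<\theta_{k+1}.\tag{3}$$
For $X=\Pi$, this event has probability $s_m$. Deleting points other than the minimum cannot increase $k$, so (3) then also holds for the set of finite depths. With $k$ computed for that set, table $k+1$ has a witness, and it has none that avoids the best arm. So it fits. Lemma 6 gives the bound on $1-s_m$.

**Part (iii).** Let $\lambda\ge r$. Take $\lceil\lambda/r\rceil$ independent partitions of the arms into $B=\lceil e^3\lambda/r\rceil$ groups, assigning arms independently and uniformly. For each group and each $j\le r$, form a table with $j$ slots, with levels $v_a(\lambda)$ in the group and $+\infty$ outside it. This makes at most $4e^3\lambda^2/r$ tables.

Suppose $1\le N\le e\lambda$. A partition provides a fitting table unless at least $r$ other arms above their levels share the best arm's group. That has probability at most $\binom NrB^{-r}\le(eN/(rB))^r\le e^{-r}$. By (2), the total failure probability is at most $3e^{-\lambda}$.

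If $m\ge4e^3r$, choose $\lambda=\sqrt{mr/(4e^3)}$. Otherwise use part (ii) with $r$ messages. ∎

### C.4 Proof of Corollary 2

Concatenate group codes of sizes $1,2,4,\dots$, and let $I(f)$ be the index of the first table that fits $f$. By Section C.3,
$$\nu(I\ge2^k)\le3\exp(-2^{k/2}/e)\qquad(k\ge1).$$
So $I$ is finite on $\mathcal F$, and $\mathbb E_\nu I^4$ is bounded by a numerical constant. Give the new arm the mean $\Lambda/I(f)$. This arm is never optimal.

If $g$ competes with $f$, then $I(g)\ne I(f)$. Otherwise $a^*(f)$ alone would be a witness for $g$, and hence its best arm. The means of the new arm under $f$ and $g$ therefore differ by at least $\Lambda/(I(I+1))$, where $I=I(f)$. Allocating only to this arm in (1) gives $c(f)\le2I^2(I+1)^2/\Lambda^2$. Take expectations. ∎

## D Lower bound proof

### D.1 Two reductions

The first is a standard change of measure.

**Lemma 9.** *Suppose an algorithm has $o(n)$ regret at both $f$ and $g$. Suppose that, with positive probability under $f$, the set of arms pulled infinitely often is $S$. Then $a^*(f)\in S$. If also $g=f$ on $S$, then $a^*(g)=a^*(f)$.*

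*Proof.* Under $f$, we have $T_{a^*(f)}(n)/n\to1$ in probability, which gives $a^*(f)\in S$. Choose $t$ so that the event $E=\{a_s\in S\text{ for all }s>t\}$ has positive probability under $f$. Let $Z>0$ be the likelihood ratio of $g$ to $f$ over the first $t$ rounds. Pulls in $S$ do not change this ratio, so
$$\mathbb P_g\big(T_{a^*(f)}(n)\ge n/2\big)\ge\mathbb E_f\big[Z\,\mathbf 1_E\,\mathbf 1\{T_{a^*(f)}(n)\ge n/2\}\big]\longrightarrow\mathbb E_f[Z\mathbf 1_E]>0.$$
Since the regret at $g$ is $o(n)$, the arm $a^*(f)$ must be optimal for $g$. ∎

Second, for every $q\in(0,1)$, an i.i.d. prior is a mixture of cubes of density $q$, up to relabeling the arms. To see this, draw $\alpha_a$ from the top $q$ fraction of the marginal and $\beta_a$ from the rest, and condition on all these values. It therefore suffices to prove Theorem 3 for cubes.

Fix a cube and a scheme. Let $\mathcal G_j$ be the family of nonempty sets $A$ such that $h(f_A)=j$ and the scheme is $r$-focused at $f_A$. These families are disjoint. Call $A$ *served* if it belongs to one of them.

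### D.2 Proof of Theorem 3(i)

Here $r=1$. Write $1-q=e^{-x}$ and $S_j=\{\min A:A\in\mathcal G_j\}$. We claim that
$$A\in\mathcal G_j\implies A\cap S_j=\{\min A\}.\tag{4}$$
Indeed, suppose $a\in A$ equals $\min B$ for some $B\in\mathcal G_j$. Then $f_A(a)=f_B(a)$. Lemma 9, applied to $f=f_B$ with $S=\{a\}$, gives $a=\min A$.

Choose a set $L$ of $K-m$ arms, none of which is the largest element of any $S_j$. For $i\in L\cap S_j$, let $n_{ij}\ge1$ count the elements of $S_j$ larger than $i$.

Condition on $\min A=i\in L$. By (4), $A$ is unserved if it contains a larger element of every $S_j$ that contains $i$. Harris's inequality [10] states that, for increasing events of independent bits, the probability of the intersection is at least the product of the probabilities. So the failure probability is at least
$$\sum_{i\in L}qe^{-x(i-1)}\prod_{j:\,i\in S_j}(1-e^{-xn_{ij}}).$$

For fixed $j$, the $n_{ij}$ are distinct positive integers, and
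$$-\sum_{n\ge1}\ln(1-e^{-xn})=\sum_{k\ge1}\frac1{k(e^{kx}-1)}\le\frac{\pi^2}{6x}.$$
The average of $i-1$ over $L$ is at most $(K+m)/2$. By the AM–GM inequality, the failure probability is at least
$$(K-m)\,q\,\exp\Big(-\frac{x(K+m)}2-\frac{\pi^2m}{6x(K-m)}\Big).$$

The choice $x=\pi\sqrt{m/(3(K^2-m^2))}$ gives the stated exponent. For the prefactor, put $d=K-m$. Since $2m+d\le3md$, we have $dx\ge\pi/3$. Hence $dq\ge1-e^{-dx}>1/2$. ∎

### D.3 Guards

Let $B\in\mathcal G_j$. A *guard* of $B$ is a vector $w\ge0$ on the arms $a<\min B$ such that $\sum_{a\in D}w_a\ge1$ for every nonempty set $D$ of these arms with $B\cup D\in\mathcal G_j$. Its *cost* is $\sum_aw_a$.

Every served set has a guard of cost at most $r-1$. Take the set $S$ of Lemma 9 for $f_B$, which has at most $r$ elements and contains $\min B$. Let $w$ be its indicator on the arms $a<\min B$. The rest of the proof of Theorem 3 uses only this bound on the cost, for a real number $r\ge1$.

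Draw $A$ with density $p$ and reveal the arms in the order $K,K-1,\dots,1$. For $k\le|A|$, the *prefix* $A_k$ consists of the $k$ largest elements of $A$. A served prefix *repeats* if a later prefix lies in the same family $\mathcal G_j$. Given $A_k=B$, the arms below $\min B$ are still independent with density $p$. So Markov's inequality gives
$$\mathbb P(A_k\text{ repeats}\mid A_k=B)\le p\cdot(\text{cost of any guard of }B).\tag{5}$$

### D.4 Proof of Theorem 3(ii)

Let $\lambda=\ln(K/r)$ and $p=q=1-e^{-\lambda/K}\le\lambda/K$. Cut $(0,\lambda)$ into $K$ equal cells, numbered from the left. Let $A$ be the set of cells that contain a point of a unit-rate Poisson process.

Play the last-point game as follows. When the first point of a cell appears, mark it if the resulting prefix is served and a mark remains. If no prefix repeats, then at most $m$ prefixes are served and all are marked. So the player wins whenever $A$ is served, no prefix repeats, and no cell contains two points.

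By (5), some prefix repeats with probability at most $Kq\cdot q(r-1)\le(r-1)\lambda^2/K$. Some cell contains two points with probability at most $\lambda^2/(2K)$. Finally, $A$ is empty with probability $e^{-\lambda}=r/K$. By Lemma 6, the scheme is $r$-focused with probability at most $s_m+r\lambda^2/K+r/K$. ∎

### D.5 Proof of Theorem 3(iii)

Let $M=(1+\sqrt{m+2})^2$. Then $M-2\sqrt M=m+1$ and $M\le7.5m$, so $K\ge4rM^2$. Set $p=M/K$ and let the cube have density $q=p/e$. We find unserved sets at density $p$, and then change measure to density $q$.

Draw $A$ with density $p$. By Kolmogorov's maximal inequality, with probability at least $3/4$ the number of elements among the first $\ell$ revealed arms is within $2\sqrt M$ of $p\ell$ for every $\ell$. On this event $|A|\ge m+1$. By (5), the probability that one of the first $m$ prefixes repeats is at most $mrp\le1/4$. If none repeats, one of the first $m+1$ prefixes is unserved.

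For a nonempty set $B$, write $k=|B|$ and $\ell=K+1-\min B$. Let $\mathcal U$ be the family of unserved sets with $k\le m+1$ and $k-p\ell\le2\sqrt M$. We have shown that some prefix lies in $\mathcal U$ with probability at least $1/2$. Therefore
$$\sum_{B\in\mathcal U}p^k(1-p)^{\ell-k}\ge\tfrac12.$$

The prior mass of $B$ is $q^k(1-q)^{K-k}$. Its ratio to the corresponding summand is at least
$$(1-q)^Ke^{-k+p(\ell-k)}\ge\exp\big(-Kq-Kq^2-2\sqrt M-pk\big)\ge\exp\big(-M/e-2\sqrt M-\tfrac12\big),$$
because $Kq^2$ and $pk$ are both at most $M^2/K\le1/4$. So the failure probability is at least
$$\tfrac12\exp\big(-M/e-2\sqrt M-\tfrac12\big)\ge\exp(-m/e-10\sqrt m).$$
∎

### D.6 Proof of Corollary 4

Naming the best arm takes $K$ messages, and $\lceil\frac{e^2}2\ln^2(3/\delta)\rceil$ messages suffice by Section C.3. Conversely, either $m>K/2$, or Theorem 3(i) gives $m\ge\pi^{-2}\ln^2(1/(2\delta))$. Take logarithms. The limit follows from Theorems 1(ii) and 3(ii). ∎

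### D.7 Proof of Theorem 5

**Upper bounds.** In a separated class, setting $\gamma_a=8$ satisfies the constraint in (1) for every competitor that differs from $f$ on arm $a$. This costs at most $8$. In particular, $c_h(f)\le8K$ always.

For a general prior, split the arms into $m$ blocks of size at most $\lceil K/m\rceil$, and send the block of the best arm. A competitor with the same message differs from $f$ on another arm of that block. So $c_h(f)\le8K/m$.

For a product prior, use the ladder code with $m-1$ tables, and send the last message when none fits. Suppose one table fits both $f$ and $g$, and they agree on a witness for $f$. That witness then contains both best arms, so the best arms coincide. Hence $c_h(f)\le8m$ when a table fits. Thus
$$\mathbb E_\nu c_h\le8m+16Ke^{-(m-1)/e},$$
which has the claimed form because $K\ge e^m$.

**Lower bounds.** Take a cube with $\alpha_a\in[3/4,1]$ and $\beta_a\in[0,1/4]$, which is separated. Fix a code $h$, and now let $\mathcal G_j$ consist of all nonempty sets with message $j$.

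Let $B\in\mathcal G_j$, and let $\gamma$ attain $c_h(f_B)$. Adding to $B$ any nonempty set of arms $a<\min B$ yields a competitor. These arms have $(\alpha_a-\beta_a)^2/2\le1/2$ and $\Delta_a(f_B)\ge1/2$. So $w_a=\gamma_a/2$ is a guard of $B$ with cost at most $c_h(f_B)$.

For the product bound, put $r=K/(225m^2)\ge2$, and keep in each $\mathcal G_j$ only the sets with $c_h(f_B)\le r-1$. At the density used in Section D.5, that argument shows that $c_h>r-1$ with probability at least $e^{-m/e-10\sqrt m}$. Hence
$$\mathbb E_\nu c_h\ge\frac K{450m^2}\,e^{-m/e-10\sqrt m}.$$

For the general bound, use the full families $\mathcal G_j$, and draw $A$ with density $p=2m/K$. Since $\mathbb E|A|=2m$, the formula
$$\nu(f_B)=\frac{\mathbb P(B\text{ is a prefix of }A)}{2m}$$
defines a prior, which does not depend on $h$. At most $m$ prefixes do not repeat, so the expected number that do is at least $m$. By (5), this expected number is at most $2mp\,\mathbb E_\nu c_h$. Therefore $\mathbb E_\nu c_h\ge1/(2p)=K/(4m)$. ∎
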